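# The Optimality Gap of Largest-Delay-First Channel Allocation in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time secondary user in a cognitive radio network is forced to terminate once its accumulated delay exceeds a limit $D$. Wang, Huang and Zhao state that largest-delay-first (LDF) channel allocation is optimal under every admission threshold. We show that this is false in general, and we replace it with a guarantee of tight order in the number $J$ of independent, identical ON/OFF channels. With a positive termination penalty, LDF is optimal for all channel parameters and thresholds if and only if $D=0$ or the completion probability $P$ is $0$ or $1$. For fixed $P$ and fixed channel transition probabilities in $(0,1)$, its termination rate exceeds the minimum by $O(\sqrt{J/(D+1)})$, uniformly in the threshold. For fixed $D\ge2$ and $0<P<1$, the excess has order $\sqrt J$ exactly when the threshold is within $O(\sqrt J)$ of an explicit critical value. If, in addition, maintaining a session is rewarded and a session that is never served is unprofitable, then the best threshold combined with LDF falls short of the jointly optimal revenue by $\Theta(\sqrt J)$.

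**Index Terms**—Admission control, channel allocation, Markov decision process, optimality gap

## I. Introduction

The channels available to secondary users come and go with the primary traffic. An operator that carries real-time sessions must therefore decide how many sessions to hold, and which of them wait when channels are scarce. Wang, Huang and Zhao [1] modeled these decisions as a Markov decision process (MDP). Their main structural result [1, Prop. 3] says that LDF allocation is optimal under any fixed admission threshold. They also reported simulations in which a threshold combined with LDF is close to jointly optimal. We know of no later work that revisits the first claim or proves the second.

Priority to urgent jobs has been studied in other models. Kruk *et al.* [2] showed that earliest-deadline-first minimizes lost work in a single-server queue. Yu *et al.* [3] treated multi-server deadline scheduling as a restless bandit. The model of [1] also resembles a perishable inventory that is refilled to a fixed level, with forced terminations in the role of outdated items. Chazan and Gal [4] and Cooper [5] bounded the outdating rate, and Bu *et al.* [6] proved asymptotic optimality of such refill policies. Our upper bounds borrow from this literature the idea of summing losses over one lifetime. The difference here is that a served user stops aging but need not leave.

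For large restless bandits, Weber and Weiss [7] proved asymptotic optimality of an index policy under a global attractor condition. Gast *et al.* [8] obtained an exponential rate when the attractor is uniform and non-singular, and gave a singular example with a square-root gap to the relaxed problem. Hong *et al.* [9] obtained fast rates for a specially designed policy under non-degeneracy and local stability. Yan *et al.* [10] found degenerate finite-horizon instances in which fluid-based policies have a square-root gap to the true optimum. These results assume a fixed service budget. Here the budget is random, and the best threshold lies near a singular point.

In this paper, we study the excess $\Delta$ of the termination rate of LDF over the smallest rate achievable under the same threshold $N$. Let $\mu$ be the mean number of available channels, and let $\lambda=N-(1+PD)\mu$. For fixed channel transition probabilities in $(0,1)$, we prove the following.

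- **Upper bounds (Proposition 4).** For fixed $P$, $\Delta=O(\sqrt{J/(D+1)})$ uniformly in $J$, $N$ and $D$. For fixed $D$ as well, $\Delta=O(\sqrt J e^{-c\lambda^2/J})$ when $\lambda\le0$, and $\Delta=O(J/\lambda+e^{-cJ})$ when $\lambda>0$.
- **Lower bound (Proposition 5).** For fixed $D\ge2$ and $0<P<1$, we have $\Delta\ge c\sqrt J e^{-C\lambda^2/J}$ when $J$ is large and $|\lambda|\le cJ$. The same holds for $D=1$ if the channels are independent over time. So [1, Prop. 3] fails on a whole interval of thresholds, and the order $\sqrt J$ cannot be lowered.
- **Joint control (Proposition 7).** Under the assumptions of the lower bound and a natural condition on the rewards, the best threshold with LDF loses $\Theta(\sqrt J)$ against the best dynamic admission and allocation policy.

Section II describes the model, and Section III formulates the problem. Section IV establishes two general properties of the MDP and gives a two-user counterexample. Section V proves the main results, and Section VI concludes. Supporting lemmas are in the Appendix.

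## II. System Model

We use the model of [1]. Time is slotted, and there are $J$ independent channels. Each moves from ON to OFF with probability $p$ and from OFF to ON with probability $q$, where $0<p,q<1$. The channels are in steady state, so the number $m_t$ of ON channels in slot $t$ is binomial with mean $\mu=\pi J$, where $\pi=q/(p+q)$.

Let $\mathcal F_t$ be the history up to and including the sensing in slot $t$. With $y_t=m_t-\mu$ and $\rho=1-p-q$,

$$
E y_t^2\le J/4,\qquad E[y_{t+j}\mid\mathcal F_t]=\rho^jy_t,\qquad \operatorname{Var}(y_{t+j}\mid\mathcal F_t)\le J/4. \tag{1}
$$

After sensing, the operator admits new users with delay zero and serves at most $m_t$ users. Each served user independently completes its session with probability $P$, and otherwise keeps its delay. Each unserved user gains one unit of delay, and is forced to terminate when its delay reaches $K=D+1$. The operator earns $R_c\ge0$ per completion and $R_t\ge0$ per user present in the slot. It pays $C_q>0$ per forced termination.

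A *threshold* $N$ refills the population to $N$ in every slot, as in the proof of [1, Prop. 3]. The symbols $D,P,N$ stand for $D_{\max},P_f,T_h$ of [1]. The limit of $J$ admissions per slot mentioned in [1] is not imposed, and it would have no effect when $N\le J$.

We define the *critical threshold* and the *overload* by

$$
N^*=(1+PD)\mu,\qquad \lambda=N-N^*. \tag{2}
$$

Positive constants $C,c$ depend only on $p,q,P,D$, while $C_0,c_0$ depend only on $p,q,P$. Their values may change from line to line. We write $x\wedge z=\min(x,z)$ and $x^{\pm}=\max(\pm x,0)$.

## III. Problem Formulation

### A. The State and Control Spaces

Under threshold $N$, let $S_\ell(t)$ be the number of users with delay at least $\ell$ after admission in slot $t$. Thus $S_0=N$. The state is $(m_t,S(t))$, and $\|S\|=\max_{0\le\ell\le D}|S_\ell|$.

A policy may be randomized and may depend on the history. It is *non-idling* if it always serves $m_t\wedge N$ users. LDF is the non-idling policy that serves users in decreasing order of delay.

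We need one other action when $D\ge1$. A *swap of size $w$* serves $w$ fewer users of delay $D$, and $w$ more users of delay $D-1$, than LDF does. It is feasible if

$$
S_D\wedge m_t\ge w\quad\text{and}\quad S_{D-1}-\max(S_D,m_t)\ge w. \tag{3}
$$

### B. The State Transition

Let $B_{t,i}$, $1\le i\le J$, be independent Bernoulli variables with mean $P$, independent of the channels. Those with $t<r$ are included in $\mathcal F_r$. Number the served users in decreasing order of delay, and let the $i$-th complete when $B_{t,i}=1$. Put

$$
f_t(j)=\sum_{i\le j}B_{t,i},\qquad f_t=f_t(m_t).
$$

Let $d_t$ be the number of forced terminations in slot $t$. Under LDF ($w=0$), or under a swap satisfying (3), we have for $1\le\ell\le D$

$$
\begin{aligned}
d_t&=(S_D(t)-m_t)^++w,\\
k_\ell&=S_\ell(t)\wedge m_t-w\mathbf 1\{\ell=D\},\\
S_\ell(t+1)&=(S_{\ell-1}(t)-m_t)^+-d_t+k_\ell-f_t(k_\ell).
\end{aligned} \tag{4}
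$$

The first two terms in the last line count the unserved users with delay in $[\ell-1,D-1]$. The other two count the served users with delay at least $\ell$ who do not complete.

### C. The Objective Function

The value of a policy is the upper limit of its expected average revenue per slot. Let $V^*(N)$ be the best value under threshold $N$, and let $V_L(N)$ be the value of LDF.

Under LDF, the state is a finite Markov chain. From any initial user state, its time-averaged law converges to a stationary law with the same average revenue. We therefore take the LDF system to be stationary. Our results hold for every stationary law, and hence for every initial user state. With $\bar d_L=Ed_t$,

$$
V_L(N)=PR_c\,E(m_0\wedge N)+R_tN-C_q\bar d_L. \tag{5}
$$

## IV. Analysis of the MDP Problem

Delay leaves the system only through completions and forced terminations, which gives a conservation law. Let $n_t$ be the population and $\sigma_t$ the number of served users in slot $t$. Let $u_t\ge0$ be the sum, over the served users, of $D$ minus the user's delay.

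**Proposition 1.** *Under any admission and allocation policy with a bounded population,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\big[Kd_t-n_t+(1+PD)\sigma_t-Pu_t\big]=0. \tag{6}
$$

*In particular, under threshold $N$ every allocation policy has a long-run termination rate of at least $\lambda^+/K$.*

*Proof:* In slot $t$, waiting adds $n_t-\sigma_t$ to the total delay of the users present. Forced terminations remove $Kd_t$. Given the allocation, completions remove $P(D\sigma_t-u_t)$ in expectation. The total delay is bounded, so summing over $t$ gives (6). The last claim follows from $E\sigma_t\le\mu$ and $u_t\ge0$. ∎

Let $W_T(m,S)$ be the least expected number of forced terminations in $T$ slots, starting from $(m,S)$ under threshold $N$.

**Proposition 2.**

*(a) $|W_T(m,S)-W_T(m,S')|\le D\|S-S'\|$ for all $T$.*

*(b) The limit $\bar d_*=\lim_T E\,W_T(m_0,S(0))/T$ exists, does not depend on the initial user state, and is the smallest achievable termination rate. Moreover,*

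$$
V^*(N)-V_L(N)=C_q\Delta,\qquad\text{where }\ \Delta=\bar d_L-\bar d_*.
$$

*(c) If $D=0$ or $P\in\{0,1\}$, then $\Delta=0$.*

*Proof:* View the system as $N$ places, each holding one user. Give place $i$ a counter $x_i$, equal to its user's delay plus $K$ times the number of forced terminations at that place so far. Waiting sends $x_i$ to $x_i+1$. Service sends $x_i$ to $K\lfloor x_i/K\rfloor$ on completion, and leaves it unchanged otherwise.

Let $H_T(m,x)$ be the least expected value of $\sum_i\lfloor x_i/K\rfloor$ after $T$ slots. This function is symmetric in $x$, increases by one when a counter increases by $K$, and equals $W_T$ on $\{0,\dots,D\}^N$. The three counter updates are non-decreasing, and the feasible sets of served places do not depend on $x$. Induction on Bellman's equation therefore shows that $H_T$ is non-decreasing in each counter.

(a) It follows that changing one user's delay changes $W_T$ by at most one. The sorted delay vectors of $S$ and $S'$ differ in at most $\sum_{\ell=1}^D|S_\ell-S'_\ell|$ places.

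(b) Serving a place leaves a smaller counter than letting it wait. Hence $W_T$ is unchanged if only non-idling actions are allowed. In a finite MDP, the optimal $T$-slot cost divided by $T$ converges, and a stationary policy attains the limit as its average cost [11, Ch. 9]. So a non-idling policy attains $\bar d_*$, which by (a) does not depend on the user state. This policy also maximizes the completion rate. Its value is (5) with $\bar d_*$ in place of $\bar d_L$.

(c) If $D=0$ or $P=0$, then $Pu_t=0$. By (6), all non-idling policies then have the same termination rate. Now let $P=1$, and suppose an action serves a user of delay $j$ while a user of delay $i>j$ waits. Their next counters are $0$ and $i+1$. Exchanging their roles gives $0$ and $j+1$, which is no worse by symmetry and monotonicity. Hence LDF attains $W_T$ for every $T$. ∎

Outside these cases, LDF can fail with one channel and two users.

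**Proposition 3.** *Let $J=1$, $N=2$, $D=4$ and $p=1-q$. Then $\Delta>0$ for all sufficiently small $q>0$ and $P>0$.*

*Proof:* For a stationary non-idling policy, let $\bar\ell$ be the long-run mean delay of the served user. By (6), the termination rate is $(2-q-Pq\bar\ell)/5$. It suffices to find a policy with a larger $\bar\ell$ than LDF. Our modified policy follows LDF, except that it serves the user of delay $\ell$ when the delays are $\ell$ and $\ell+1$, for $0\le\ell\le3$.

Observe the two delays in ON slots only. An OFF slot adds one to both, modulo 5. As $q\to0$, the number of OFF slots between ON slots becomes uniform modulo 5. So as $(q,P)\to(0,0)$, the transition matrix converges to one in which the pair is rotated uniformly on the cycle $\mathbb Z_5$ before each service. Only the distance between the delays on this cycle then matters. Listing the five rotations gives the following table.

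| Distance | Policy | Mean served delay | Next distance |
|---|---|---|---|
| 0 | both | $2$ | 1 |
| 1 | LDF | $14/5$ | 0 with probability $4/5$, otherwise 2 |
| 1 | modified | $2$ | 2 |
| 2 | both | $16/5$ | 1 with probability $3/5$, otherwise 2 |

The stationary law of the distance is $(12,15,5)/32$ under LDF and $(0,3,5)/8$ under the modified policy. The corresponding values of $\bar\ell$ are $41/16$ and $44/16$. Each limiting chain has a unique stationary law, so the strict inequality persists for small $q$ and $P$. ∎

The quantity $\bar\ell$ is also the mean delay of a completed session. The proof of [1, Prop. 3] asserts that LDF maximizes it, in the inequality $D_c\ge D_c^{(g)}$. This is the step that fails.

## V. Suboptimality of Largest-Delay-First Allocation

### A. Upper Bounds

**Proposition 4.** *Let $D\ge1$ and $0<P<1$, and put $G=\bar d_L-\lambda^+/K$. For all $J,N\ge1$ we have $0\le\Delta\le G$, and:*

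*(i) $G\le C_0\sqrt{J/K}$;*

*(ii) $G\le C\sqrt J\,e^{-c\lambda^2/J}$ if $\lambda\le0$;*

*(iii) $G\le C(J/\lambda+e^{-cJ})$ if $\lambda>0$.*

*Proof:* Propositions 1 and 2 give $0\le\Delta\le G$. Define

$$
\xi_t=-y_t-\sum_{r=t-D}^{t-1}(f_r-P\mu).
$$

Lemma 1 in the Appendix provides random variables $\Lambda_t\ge0$ with $E\Lambda_t^2\le C_0e^{-c_0J}$ such that, on every sample path,

$$
d_t>0\quad\Longrightarrow\quad\sum_{r=t-D}^{t}d_r\le\lambda+\xi_t+\Lambda_t. \tag{7}
$$

(i) Apply (7) at the last slot in $[1,K]$ with a forced termination, if there is one. This gives

$$
\sum_{t=1}^Kd_t\le\lambda^++\max_{1\le t\le K}|\xi_t|+\max_{1\le t\le K}\Lambda_t .
$$

The first maximum has mean at most $C_0\sqrt{JK}$ by Lemma 2. The second has mean at most $(\sum_{t=1}^KE\Lambda_t^2)^{1/2}\le C_0\sqrt K$. Take expectations and divide by $K$.

(ii) By (7), $d_t\le(\lambda+\xi_t)^++\Lambda_t$. The tail bound in Lemma 2 gives

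$$
E(\lambda+\xi_t)^+=\int_{|\lambda|}^\infty\Pr(\xi_t>z)\,dz\le C\sqrt J\,e^{-c\lambda^2/J}.
$$

Since $|\lambda|\le N^*\le KJ$, the term $E\Lambda_t$ obeys a bound of the same form.

(iii) Let $\theta=\lambda/K$. We feed $\xi_t$ into a virtual buffer of size $\theta$, using a separate buffer for each residue of $t$ modulo $K$. Set $Q_t=0$ for $t\le0$, and for $t\ge1$ set

$$
Q_t=\theta\wedge(Q_{t-K}+\xi_t)^+,\qquad O_t=(Q_{t-K}+\xi_t-\theta)^+ .
$$

Then $Q_t$ is $\mathcal F_t$-measurable, $|Q_t-Q_{t-K}|\le|\xi_t|$, and

$$
\xi_t\le Q_t-Q_{t-K}+O_t,\qquad Q_t^2+2\theta O_t\le(Q_{t-K}+\xi_t)^2 . \tag{8}
$$

We first bound the overflow $O_t$ by a quadratic argument in the manner of Kingman [12]. By (1) and Lemma 2,

$$
|E[Q_ty_t]|\le|\rho|^K\,|E[Q_{t-K}y_{t-K}]|+E|\xi_ty_t|,\qquad E|\xi_ty_t|\le CJ .
$$

Since $|\rho|<1$, this gives $|E[Q_ty_t]|\le CJ$ for all $t$. Also,

$$
E[\xi_t\mid\mathcal F_{t-K}]=-\Big(\rho^K+P\sum_{j=1}^D\rho^j\Big)y_{t-K},
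$$

so $|E[Q_{t-K}\xi_t]|\le CJ$. The second inequality in (8) now yields $2\theta\,EO_t\le EQ_{t-K}^2-EQ_t^2+CJ$. Hence

$$
\sum_{t=1}^TEO_t\le CJT/\theta . \tag{9}
$$

Next we cover all forced terminations in $[1,T]$ by disjoint windows $[t-D,t]$. Working backward, each window ends at the last slot $t\ge1$ with $d_t>0$ that is not yet covered. Suppose there are $n$ windows, forming $R$ maximal runs of adjacent windows. Different runs are separated by at least one slot, so $nK+R\le T+K$.

The right endpoints within one run are spaced $K$ apart. By the first inequality in (8), the sum of $\xi_t$ over these endpoints is at most $\theta$ plus the sum of $O_t$ over them. Summing (7) over all windows therefore gives

$$
\sum_{t=1}^Td_t\le\theta nK+\theta R+\sum_{t=1}^T(O_t+\Lambda_t)\le\theta(T+K)+\sum_{t=1}^T(O_t+\Lambda_t).
$$

Take expectations, use (9), divide by $T$, and let $T\to\infty$. ∎

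Part (i) also shows that, for a fixed number of channels, the loss of LDF tends to zero uniformly in the threshold as the delay limit grows.

### B. Lower Bound

Suppose the operator can foresee that, in the next slot only, there will be more users of delay $D$ than channels. Serving a user of delay $D$ now, while a user of delay $D-1$ waits, then costs two terminations unless the first user completes. A swap costs one termination and lets the second user outlast the shortage. We show that LDF meets this situation often enough to matter.

**Proposition 5.** *Let $0<P<1$. Suppose that $D\ge2$, or that $D=1$ and $p+q=1$. There are $c,C,J_0>0$, depending only on $p,q,P,D$, such that*

$$
\Delta\ge c\sqrt J\,e^{-C\lambda^2/J}\qquad\text{whenever } J\ge J_0 \text{ and } |\lambda|\le cJ .
$$

*Proof:* Let $A$ be a constant to be chosen later, and set

$$
s=\sqrt J+|\lambda|,\qquad a=As,\qquad \varepsilon=a/\mu,\qquad w=\lfloor Pa/4\rfloor .
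$$

Once $A$ is fixed, a large $J_0$ and a small $c$ ensure that $\varepsilon\le P(1-P)/10$. We assume this inequality. No constant below depends on $A$ until $A$ has been chosen.

*Step 1: Two deterministic paths.* Define $\hat S(t)$ and $\hat d_t$ by the recursion (4) without swaps, with $N$ replaced by $N^*$, $m_t$ by $\hat m_t$, and $f_t(j)$ by $\hat P_tj$. The path starts at $\hat S(0)=S^*$, where

$$
S^*_\ell=\mu+(D-\ell)P\mu,\qquad 0\le\ell\le D.
$$

Its inputs are $\hat m_t=\mu$ and $\hat P_t=P$, with the following exceptions:

$$
\hat P_0=P+\varepsilon;\qquad \hat P_1=P-\varepsilon\ \text{ if } D\ge2;\qquad \hat m_1=\mu-a\ \text{ if } D=1. \tag{10}
$$

Define $\hat S'(t)$ and $\hat d'_t$ in the same way, but with a swap of size $w$ in slot $D$. By Lemma 3, $\|\hat S(D)-S^*\|\le a$, and for every $L\ge2D+1$,

$$
\sum_{t=D}^{L-1}(\hat d_t-\hat d'_t)=(1-P)w,\qquad \|\hat S(L)-\hat S'(L)\|\le Da(1-P)^{L-2D-1}. \tag{11}
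$$

Put $e_t=\|S(t)-\hat S(t)\|$ and $\nu_t=\max_{j\le J}|f_t(j)-\hat P_tj|$. Comparing the recursions term by term gives

$$
e_{t+1}\le3e_t+3|m_t-\hat m_t|+\nu_t,\qquad |d_t-\hat d_t|\le e_t+|m_t-\hat m_t|. \tag{12}
$$

These inequalities also hold when the system and the deterministic path make the same swap. Lemma 4 gives $Ee_0\le Cs$.

*Step 2: LDF comes close to $\hat S(D)$.* Change the probability law as follows. Give the variables $B_{0,i}$ mean $P+\varepsilon$. If $D\ge2$, give the variables $B_{1,i}$ mean $P-\varepsilon$. If $D=1$, let each channel be ON in slot 1 with probability $(1-\varepsilon)\pi$. The law of the state in slot 0 is unchanged.

Under the new law, $|m_t-\hat m_t|$ has mean at most $\sqrt J$. So does $\nu_t$, by Doob's $L^2$ inequality. By (12) and Markov's inequality, there is a constant $C_1$ for which the event

$$
\mathcal E=\{e_D+|m_D-\hat m_D|\le C_1s\}
$$

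has probability at least $1/2$ under the new law.

The likelihood ratio is a product of $2J$ independent factors; for $D=1$, independence follows from $p+q=1$. Changing a Bernoulli mean from $\alpha$ to $\alpha+h$ gives a factor with second moment $1+h^2/(\alpha(1-\alpha))$. The Cauchy–Schwarz inequality therefore gives, under the original law,

$$
\Pr(\mathcal E)\ge\tfrac14e^{-CJ\varepsilon^2}. \tag{13}
$$

We use the original law from now on.

*Step 3: A swap is profitable on $\mathcal E$.* Consider the policy that follows LDF, except that it makes a swap of size $w$ in slot $D$ if $\mathcal E$ occurs. This event is determined by the state in slot $D$. Take $A\ge C_1$. On $\mathcal E$ we then have $\|S(D)-S^*\|\le2a$ and $|m_D-\mu|\le2a$. Since $w\le a\le P\mu/10$, condition (3) holds.

Run this policy with the same initial state, channels and variables $B_{t,i}$ as LDF, and mark its quantities with primes. Define

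$$
X=\sum_{t=0}^{L-1}(d_t-d'_t)-D\|S(L)-S'(L)\| .
$$

Outside $\mathcal E$, $X=0$. On $\mathcal E$, we have for all $t\ge D$

$$
E[\nu_t\mid\mathcal F_D]\le\sqrt J,\qquad E\big[|m_t-\hat m_t|\ \big|\ \mathcal F_D\big]\le(C_1+1)s .
$$

The first bound holds because $\hat P_t=P$ for $t\ge D$. The second follows from the definition of $\mathcal E$ and (1), since either $\hat m_D=\mu$ or $\rho=0$.

Apply (12) to both systems from slot $D$ onward, and then use (11). On $\mathcal E$ this gives

$$
E[X\mid\mathcal F_D]\ge(1-P)w-D^2a(1-P)^{L-2D-1}-C_2s,
$$

where $C_2$ depends on $L$ but not on $A$. First choose $L\ge2D+1$ so that $D^2(1-P)^{L-2D-1}\le P(1-P)/8$. Since $w\ge Pa/4-s$, the right side is at least $\big(P(1-P)A/8-C_2-1\big)s$. Then choose $A\ge C_1$ so that this is at least $s$. We obtain $EX\ge s\Pr(\mathcal E)$.

*Step 4: The long-run average.* Let $h_T=E\,W_T(m_0,S(0))$. Use the policy of Step 3 for $L$ slots, and act optimally for $T$ further slots. Proposition 2(a) and the stationarity of LDF give

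$$
h_{T+L}\le E\Big[\sum_{t=0}^{L-1}d'_t+W_T(m_L,S'(L))\Big]\le L\bar d_L+h_T-EX .
$$

Iterating over $T=0,L,2L,\dots$ gives $L\Delta\ge s\Pr(\mathcal E)$. Finally, $s\ge\sqrt J$ and $J\varepsilon^2\le2A^2\pi^{-2}(1+\lambda^2/J)$, so (13) completes the proof. ∎

The two bounds together give the following characterization.

**Proposition 6.**

*(a) For given $D$ and $P$, LDF is optimal for all $J,N,p,q$ if and only if $D=0$ or $P\in\{0,1\}$.*

*(b) Fix parameters as in Proposition 5, and let $J\to\infty$ with any sequence of thresholds. Then $\Delta=o(\sqrt J)$ if and only if $|\lambda|/\sqrt J\to\infty$. If $\lambda=O(\sqrt J)$, then $\Delta=\Theta(\sqrt J)$ and $\limsup\bar d_*/\bar d_L<1$.*

*Proof:* Part (a) follows from Proposition 2(c), and from Proposition 5 with $p=q=1/2$.

For (b), if $|\lambda|/\sqrt J\to\infty$, then parts (ii) and (iii) of Proposition 4 give $\Delta=o(\sqrt J)$. Along any subsequence on which $|\lambda|/\sqrt J$ is bounded, Proposition 5 keeps $\Delta/\sqrt J$ away from zero for large $J$. Along the same subsequence, Proposition 4(i) gives $\Delta\le\bar d_L=O(\sqrt J)$. ∎

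Thus, near the critical threshold, a constant fraction of the terminations under LDF can be avoided. For example, the values $p=q=1/2$, $D=5$ and $P=0.01$ used in [1] give $N^*=0.525J$. LDF is suboptimal at $N=\lceil N^*\rceil$ for all large $J$, and here a limit of $J$ admissions per slot would play no role.

### C. Revenue Boundary

We now allow dynamic admission. Let $V^*$ be the supremum of the value over all admission and allocation policies with a bounded population. We assume $C_q>KR_t>0$, so that a user who is never served is unprofitable. If instead $C_q<KR_t$, then (5) and Proposition 4(i) show that the revenue grows without bound with the threshold.

**Proposition 7.** *Let $D\ge1$, $0<P<1$ and $C_q>KR_t>0$, and put*

$$
U=\big(PR_c+(1+PD)R_t\big)\mu .
$$

*There is a constant $C'$, independent of $J$, such that*

$$
U-C'\sqrt J\le V_L(\lceil N^*\rceil)\le V^*\le U .
$$

*If also $D\ge2$, or $D=1$ and $p+q=1$, then $V^*-\max_NV_L(N)=\Theta(\sqrt J)$ as $J\to\infty$.*

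*Proof:* The expected revenue in slot $t$ is $E[PR_c\sigma_t+R_tn_t-C_qd_t]$. By (6), it has the same long-run average as

$$
E\big[(PR_c+(1+PD)R_t)\sigma_t-(C_q-KR_t)d_t-PR_tu_t\big],
$$

which is at most $U$.

For $N=\lceil N^*\rceil$, we have $E(m_0\wedge N)\ge\mu-\sqrt J$ by (1), and $\bar d_L\le1+C\sqrt J$ by Proposition 4(i). Substituting into (5) gives the lower bound.

For any $N$, (5) and Proposition 1 give

$$
V_L(N)\le U+R_t\lambda-C_q\lambda^+/K\le U-\kappa|\lambda|,\qquad \kappa=\min(R_t,\ C_q/K-R_t)>0 .
$$

So a best threshold $N$ exists and satisfies $|\lambda|\le C'\sqrt J/\kappa$. At this threshold, $V^*-V_L(N)\ge C_q\Delta$, and $\Delta=\Theta(\sqrt J)$ by Proposition 6(b). The matching upper bound follows from the first part. ∎

Since $U$ is proportional to $J$, the explicit threshold $\lceil N^*\rceil$ with LDF earns a fraction $1-O(J^{-1/2})$ of the optimal revenue.

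## VI. Conclusions

LDF allocation is not optimal in general under threshold admission. Its excess termination rate is nevertheless $O(\sqrt{J/(D+1)})$ at every threshold. For $D\ge2$ and $0<P<1$, the order $\sqrt J$ is attained exactly in a window of width $O(\sqrt J)$ around $(1+PD)\mu$. When $C_q>KR_t>0$, this window contains the best threshold, and the heuristic of [1] loses $\Theta(\sqrt J)$ against the joint optimum.

We have not optimized the constants or identified an optimal policy. It remains open whether the order $J/\lambda$ is tight for $\lambda\gg\sqrt J$, and whether the lower bound holds for $D=1$ with channels that are correlated over time.

## Appendix

Throughout the Appendix, $D\ge1$ and $0<P<1$.

### A. Lemmas for Proposition 4

**Lemma 1.** *Under LDF, (7) holds with random variables $\Lambda_t\ge0$ satisfying $E\Lambda_t^2\le C_0e^{-c_0J}$.*

*Proof:* Fix $t$, and put $Y_r=S_{D-(t-r)}(r)$ for $t-D\le r\le t$. This counts the users who can still reach delay $D$ by slot $t$. In particular, $Y_{t-D}=N$.

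The function $j\mapsto j-f_r(j)$ is non-decreasing, and $S_\ell\le S_{\ell-1}$. So (4) gives, for $r<t$,

$$
\begin{aligned}
Y_{r+1}&\le(Y_r-m_r)^+-d_r+Y_r\wedge m_r-f_r(Y_r\wedge m_r)\\
&=Y_r-d_r-f_r(Y_r\wedge m_r).
\end{aligned} \tag{14}
$$

Suppose $d_t>0$, so that $Y_t=m_t+d_t$. Sum (14) and use $f_r(Y_r\wedge m_r)\ge f_r-(m_r-Y_r)^+$. This gives

$$
\sum_{r=t-D}^td_r\le N-m_t-\sum_{r=t-D}^{t-1}f_r+\sum_{r=t-D}^{t-1}(m_r-Y_r)^+ .
$$

The first three terms on the right add up to $\lambda+\xi_t$. By (14), $Y_r$ is non-increasing, so $Y_r\ge m_t+1$. Using (14) again,

$$
Y_r\ge\underline Y_r:=m_t+1+\sum_{k=r}^{t-1}f_k\big(m_k\wedge(m_t+1)\big).
$$

Hence (7) holds with $\Lambda_t=\sum_{r=t-D}^{t-1}(m_r-\underline Y_r)^+$, which is defined whether or not $d_t>0$.

We bound $\Pr(m_r>\underline Y_r)$ in two ways. First, suppose $m_r$, $m_{t-1}$ and $m_t$ are all within $P\mu/8$ of $\mu$. Then $m_r>\underline Y_r$ forces $f_{t-1}(\lceil7\mu/8\rceil)<P\mu/4$, although this variable has mean at least $7P\mu/8$. Hoeffding's inequality thus gives

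$$
\Pr(m_r>\underline Y_r)\le7e^{-P^2\pi^2J/32}.
$$

Second, the $k$-th summand in $\underline Y_r$ is at least $B_{k,1}\mathbf 1\{m_k\ge1\}$. Given all earlier slots, this equals one with probability at least $\beta=P\min(q,1-p)$. With $j=t-r$, the sum therefore stochastically dominates a binomial variable with parameters $j$ and $\beta$. Since $m_r\le J$,

$$
\Pr(m_r>\underline Y_r)\le e^{-\beta^2j/2}\qquad\text{for } j\ge2J/\beta .
$$

Each term of $\Lambda_t$ is at most $J$, so Minkowski's inequality gives

$$
(E\Lambda_t^2)^{1/2}\le J\Big(\frac{2J}{\beta}\sqrt7\,e^{-P^2\pi^2J/64}+\sum_{j\ge2J/\beta}e^{-\beta^2j/4}\Big)\le C_0e^{-c_0J}.\qquad∎
$$

**Lemma 2.** *We have $E\xi_t^2\le CJ$, $\ \Pr(\xi_t>z)\le Ke^{-2z^2/(K^2J)}$ for $z\ge0$, and $E\max_{1\le t\le K}|\xi_t|\le C_0\sqrt{JK}$.*

*Proof:* Each $f_r$ is binomial with parameters $J$ and $\pi P$. So $-\xi_t$ is a sum of $K$ centered binomial variables, each with $J$ trials. The first claim follows from Minkowski's inequality. The second follows from Hoeffding's inequality and a union bound.

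For the third, (1) shows that

$$
M_k=\sum_{r=1-D}^{k-1}(f_r-P\mu)+\frac{P}{p+q}(y_k-y_{1-D}),\qquad 1-D\le k\le K,
$$

is an $\mathcal F_k$-martingale. It has $2D$ increments, each with second moment at most $C_0J$. Doob's inequality gives $E\max_k|M_k|\le C_0\sqrt{JK}$. Also, $E\max_k|y_k|\le(\sum_kEy_k^2)^{1/2}\le\sqrt{JK}$. The claim follows from

$$
\xi_t=-y_t-(M_t-M_{t-D})+\frac{P}{p+q}(y_t-y_{t-D}).\qquad∎
$$

### B. Lemmas for Proposition 5

**Lemma 3.** *Let $0<\varepsilon\le P(1-P)/10$, $a=\varepsilon\mu$ and $0\le w\le Pa/4$. The deterministic paths with inputs (10) satisfy $\|\hat S(D)-S^*\|\le a$ and (11).*

*Proof:* Write $Z=\hat S-S^*$, so that $Z_0=0$. Consider a slot with no swap, with $\hat m_t=\mu$, and with $Z_\ell\ge-P\mu$ for all $\ell<D$. The last condition holds in every state met below. Then $\hat d_t=Z_D(t)^+$, and (4) becomes

$$
Z_\ell(t+1)=Z_{\ell-1}(t)-Z_D(t)^+-(\hat P_t-P)\mu-\mathbf 1\{\ell=D\}(1-\hat P_t)Z_D(t)^- . \tag{15}
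$$

In particular, $Z_\ell(1)=-a$ for all $\ell\ge1$.

We claim that, without the swap, the only nonzero coordinate of $Z(D+1)$ is $Z_D(D+1)=b$, for some $b\in[Pa/2,a]$.

- If $D=1$, then $\hat S_1(1)=\hat m_1=\mu-a$. By (4), $\hat S_1(2)=N^*-P(\mu-a)=\mu+Pa$. So $b=Pa$.
- If $D\ge2$, then (15) shows that for $2\le t\le D$ the only nonzero coordinates are
$$
Z_{t-1}(t)=a,\qquad Z_D(t)=-(1-P+\varepsilon)(1-P)^{t-2}a .
$$
One more step gives $b=a\big[1-(1-P+\varepsilon)(1-P)^{D-1}\big]\ge(P-\varepsilon)a\ge Pa/2$.

In both cases, $\|Z(D)\|\le a$ and $\hat d_D=0$.

By (4), the swap causes $w$ terminations in slot $D$. It lowers $Z_\ell(D+1)$ by $w$ for $1\le\ell<D$, and it lowers $Z_D(D+1)$ by $(2-P)w$. Since $(2-P)w\le b$,

$$
\hat d_D+\hat d_{D+1}=b,\qquad \hat d'_D+\hat d'_{D+1}=w+b-(2-P)w=b-(1-P)w .
$$

By (15), all coordinates of $Z(D+2)$ lie in $[-a,0]$ on both paths. They remain non-positive, so there are no further terminations. From then on, $Z_\ell(t+1)=Z_{\ell-1}(t)$ for $1\le\ell<D$, and

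$$
Z_D(t+1)=Z_{D-1}(t)+(1-P)Z_D(t).
$$

At time $2D+1$, both paths therefore have $Z_\ell=0$ for $\ell<D$ and $Z_D\in[-Da,0]$. Afterward, $Z_D$ is multiplied by $1-P$ in each slot. This proves (11). ∎

**Lemma 4.** *In the stationary LDF system, $E\|S(0)-S^*\|\le Cs$, where $s=\sqrt J+|\lambda|$.*

*Proof:* Proposition 4(i) gives $\bar d_L\le Cs$. By (6), $P\,Eu_t\le K\bar d_L-\lambda\le Cs$.

Let $v_t=(m_t-S_D(t))^+$. Each served user with delay below $D$ contributes at least one to $u_t$, and $N\ge\mu-|\lambda|$. Hence

$$
v_t\le u_t+(m_t-N)^+\le u_t+|y_t|+|\lambda| ,
$$

and so $Ev_t\le Cs$.

In (4), the term $(S_{\ell-1}-m_t)^+$ exceeds $S_{\ell-1}-m_t$ by an amount in $[0,v_t]$. The term $k_\ell-f_t(k_\ell)$ falls short of $m_t-f_t$ by an amount in $[0,v_t]$. Therefore

$$
|S_\ell(t+1)-S_{\ell-1}(t)+f_t|\le d_t+v_t .
$$

Since $S^*_\ell=S^*_{\ell-1}-P\mu$ and $E|f_t-P\mu|\le\sqrt J$, stationarity gives

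$$
E|S_\ell-S^*_\ell|\le E|S_{\ell-1}-S^*_{\ell-1}|+Cs .
$$

Induction from $|S_0-S_0^*|=|\lambda|$, followed by summation over $\ell$, completes the proof. ∎
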